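# A short proof of the state bounds for positive coupled differential-difference equations with bounded disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns linear positive coupled differential-difference equations (CDDEs) with bounded time-varying delays and bounded nonnegative disturbances. The matrix of the difference part is assumed Schur, and the delay-free system is assumed Hurwitz stable. For this class, Nam and Luu obtained a geometrically decaying componentwise state bound, the smallest ultimate bound and the smallest invariant orthotope. We give a short, self-contained proof of their theorem. First, we show that the exponentially weighted peak values of a trajectory satisfy one linear inequality, whose matrix has a nonnegative inverse. Next, we read all three assertions off this inequality. The constants of the original algorithm are also recovered, and a numerical example is given.

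## 1 Introduction

In a CDDE, a differential equation and a continuous-time difference equation drive each other. For positive linear CDDEs, Shen and Zheng [2] showed that stability without delays implies stability under all bounded time-varying delays. Pathirana, Nam and Trinh [3] treated unbounded delays. Exponential stability was studied in [4] for time-varying coefficients and in [5] for homogeneous nonlinear systems.

Under persistent disturbances, one asks instead for bounds on the state. Nam and Luu [1, Theorem 3] found a transient bound, the smallest ultimate bound and the smallest invariant orthotope. Tuan and Thinh [6] later obtained the smallest asymptotic bound for mixed-order systems.

Two approaches to transient bounds are in common use. The first, followed in [1], shows that a box contracts within a finite time and then iterates. It rests on positivity and comparison theorems from [2, 3], a characterization of stability by a positive vector, an estimate taken from a proof in [3], and a Lyapunov analysis of an auxiliary equation. The second approach constructs a decaying barrier and derives a contradiction at the first time a trajectory touches it; see [7, Theorem 2.4] for scalar coupled inequalities of fractional order. It needs separate cases for the two equations. In the present setting it also needs extra care, because the difference variable can jump and the delays can vanish.

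Our proof estimates the peak values of the trajectory directly. It uses no prior positivity or comparison theorem, no Lyapunov vector or barrier, no first contact time and no induction over time intervals.

Collecting exponentially weighted suprema in a vector and inverting an M-matrix is a known device. Amster, Berezansky and Idels [8] and Berezansky, Braverman and Idels [9] used it to prove exponential stability of delay differential systems, and their arguments are the closest to ours. Here the device is applied to coupled *inequalities*, with *one-sided* suprema in place of suprema of absolute values. As a result, a single estimate gives decay, positivity and invariance together. The shift to the equilibrium of the largest disturbance, and the use of that disturbance to prove minimality, come from [1].

Section 2 sets up the problem and proves a matrix lemma. Sections 3.1 and 3.2 prove the theorem, and Section 3.3 discusses its constants. Section 4 contains an example and Section 5 concludes.

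## 2 Problem statement and preliminaries

*Notations:* $(x,y)$ is the column vector obtained by stacking $x$ on $y$, and $\mathbf 1$ is a vector of ones. The relations $\preceq$, $\prec$ and the operations $\max$, $\sup$, $\limsup$ act entry by entry, and $x^+=\max\{x,0\}$. A square matrix is Metzler if its off-diagonal entries are nonnegative. We write $\rho(\cdot)$ for the spectral radius and $s(\cdot)$ for the largest real part of an eigenvalue. An orthotope is a set $\mathcal B(0,r)=\{z:0\preceq z\preceq r\}$ with $r\succeq0$.

We study the system

$$
\begin{aligned}
\dot x(t)&=Ax(t)+By(t-h_1(t))+\omega(t),\\
y(t)&=Cx(t)+Dy(t-h_2(t))+d(t),
\end{aligned}\qquad t\ge0,\tag{1}
$$

where $x(t)\in\mathbb R^n$, $y(t)\in\mathbb R^m$, $x(0)=\psi$, and $y=\phi$ on $[-h_M,0)$. The delays are arbitrary but fixed, with $0\le h_1(t),h_2(t)\le h_M$ for some $h_M>0$. The disturbances and initial data satisfy

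$$
0\preceq\omega(t)\preceq\overline\omega,\qquad 0\preceq d(t)\preceq\overline d,\tag{2}
$$

$$
0\preceq\psi\preceq\overline\psi,\qquad 0\preceq\phi(s)\preceq\overline\phi.\tag{3}
$$

The hypothesis on the matrices is that of [1]:

**(H)** $A$ is Metzler, $B,C,D\succeq0$, $\rho(D)<1$ and $s\big(A+B(I-D)^{-1}C\big)<0$.

The functions $h_1,h_2,\omega,d,\phi$ need only be Borel measurable. In a solution, $x$ is locally absolutely continuous, and $y$ is Borel and bounded on bounded intervals. The first equation holds almost everywhere and the second everywhere. Existence and uniqueness, which are taken for granted in [1], are checked in Remark 2.

*Definition 1:* A vector $b$ is a *componentwise ultimate bound* if $\limsup_{t\to\infty}(x(t),y(t))\preceq b$ whenever (2) and (3) hold. A set $\mathcal S$ of nonnegative vectors is *invariant* if $(x(t),y(t))\in\mathcal S$ for all $t\ge0$ whenever (2) holds, $\phi$ is bounded and $(\psi,\phi(s))\in\mathcal S$ for all $s\in[-h_M,0)$.

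Fix a number $a>0$ with $A+aI\succeq0$, and for $\alpha\ge0$ put

$$
M_\alpha=\begin{bmatrix}A+\alpha I& e^{\alpha h_M}B\\ C& e^{\alpha h_M}D-I\end{bmatrix}.
$$

The next lemma is classical M-matrix theory (see [10]). We include its proof.

*Lemma 1:* Under (H), the matrix $M_\alpha$ is invertible and $-M_\alpha^{-1}\succeq0$ for $\alpha=0$ and for all sufficiently small $\alpha>0$.

*Proof.* We have $R:=(I-D)^{-1}=\sum_{k\ge0}D^k\succeq0$. The matrix $S:=A+BRC$ satisfies $S+aI\succeq0$ and $s(S)<0$, so

$$
-S^{-1}=\int_0^\infty e^{St}\,dt=\int_0^\infty e^{-at}e^{(S+aI)t}\,dt\succeq0 .
$$

By elimination, the equation $-M_0(x,y)=(f,g)$ has the unique solution

$$
x=-S^{-1}(f+BRg),\qquad y=R(Cx+g),
$$

which is nonnegative when $f,g\succeq0$. This settles $\alpha=0$. By continuity of eigenvalues, the matrices $A+\alpha I$, $e^{\alpha h_M}B$, $C$, $e^{\alpha h_M}D$ still satisfy (H) for small $\alpha>0$, and the same argument applies to them. ∎

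## 3 Main results

### 3.1 A componentwise bound for the inequalities without disturbances

Call $(u,v)$ a *subsolution* if it has the regularity of a solution and, for $t\ge0$,

$$
\begin{aligned}
\dot u(t)&\preceq Au(t)+Bv(t-h_1(t))\quad\text{(almost everywhere)},\\
v(t)&\preceq Cu(t)+Dv(t-h_2(t)).
\end{aligned}\tag{4}
$$

No sign condition is imposed on $u$ or $v$. We say that $(u,v)$ *starts below* $(f,g)$ if $u(0)\preceq f$ and $v\preceq g$ on $[-h_M,0)$.

*Theorem 1:* Assume (H), and let $\alpha>0$ be such that $-M_\alpha^{-1}\succeq0$. If a subsolution starts below $(f,g)\succeq0$, then

$$
(u(t),v(t))\preceq -e^{-\alpha t}M_\alpha^{-1}(af,g),\qquad t\ge0.\tag{5}
$$

In particular, a subsolution that starts below $0$ stays nonpositive.

*Proof.* Fix $T>0$ and consider the finite, nonnegative vectors

$$
U=\max\Big\{f,\ \sup_{0\le t\le T}e^{\alpha t}u(t)\Big\},\qquad
V=\max\Big\{g,\ \sup_{0\le t\le T}e^{\alpha t}v(t)\Big\}.
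$$

Since $e^{\alpha s}v(s)\preceq V$ on all of $[-h_M,T]$, we have $e^{\alpha t}v(t-h_j(t))\preceq e^{\alpha h_M}V$ for $t\in[0,T]$ and $j=1,2$. Put $w(t)=e^{\alpha t}u(t)$. On $[0,T]$, the inequalities (4) give

$$
\begin{aligned}
\dot w(t)+aw(t)&\preceq F:=(A+aI+\alpha I)U+e^{\alpha h_M}BV,\\
e^{\alpha t}v(t)&\preceq G:=CU+e^{\alpha h_M}DV,
\end{aligned}
$$

where $F,G\succeq0$. Multiplying the first line by $e^{at}$ and integrating, we get

$$
w(t)\preceq e^{-at}f+(1-e^{-at})F/a\preceq f+F/a .
$$

Hence $U\preceq f+F/a$ and $V\preceq g+G$. After substituting $F$ and $G$, these two inequalities read

$$
-M_\alpha(U,V)\preceq(af,g).
$$

Multiplication by $-M_\alpha^{-1}\succeq0$ gives $(U,V)\preceq-M_\alpha^{-1}(af,g)$. As $T$ is arbitrary, (5) follows. ∎

### 3.2 Componentwise bounds under bounded disturbances

The following is Theorem 3 of [1]. Theorem 2 of [1] is part (i) with $\overline\omega=0$ and $\overline d=0$.

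*Theorem 2:* Assume (H), and set $(\eta,\varsigma)=-M_0^{-1}(\overline\omega,\overline d)$.

(i) There are vectors $p,q\succ0$, a number $\mu\in(0,1)$ and a time $T^*\ge h_M$ such that every solution of (1)–(3) satisfies, for $k=0,1,2,\dots$ and $t\in[kT^*,(k+1)T^*)$,

$$
x(t)\preceq\eta+(1-\mu)^kp,\qquad y(t)\preceq\varsigma+(1-\mu)^{k+1}q.\tag{6}
$$

These constants depend only on the matrices and on $h_M,\overline\omega,\overline d,\overline\psi,\overline\phi$.

(ii) Among all componentwise ultimate bounds, $(\eta,\varsigma)$ is the least.

(iii) The orthotope $\mathcal B(0,(\eta,\varsigma))$ is invariant. It is contained in every invariant orthotope, and indeed in every orthotope that contains a nonempty invariant set.

*Proof.* By Lemma 1, $(\eta,\varsigma)\succeq0$ and we can fix $\alpha>0$ as in Theorem 1. The pair $(x-\eta,y-\varsigma)$ solves (1) with the nonpositive disturbances $\omega-\overline\omega$ and $d-\overline d$. It is therefore a subsolution.

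(i) This subsolution starts below

$$
(f,g):=\big((\overline\psi-\eta)^+,(\overline\phi-\varsigma)^+\big).\tag{7}
$$

With $(P,Q)=-M_\alpha^{-1}(af,g)\succeq0$, Theorem 1 gives

$$
x(t)\preceq\eta+e^{-\alpha t}P,\qquad y(t)\preceq\varsigma+e^{-\alpha t}Q,\qquad t\ge0.\tag{8}
$$

Take any $T^*\ge h_M$, put $\mu=1-e^{-\alpha T^*}$, and choose positive vectors $p\succeq P$ and $q\succeq Q/(1-\mu)$. Since $e^{-\alpha t}\le(1-\mu)^k$ for $t\ge kT^*$, (8) implies (6).

(ii) By (8), $(\eta,\varsigma)$ is an ultimate bound. If $\omega\equiv\overline\omega$ and $d\equiv\overline d$, then $(\eta-x,\varsigma-y)$ is a subsolution as well, and it starts below $(\eta,\varsigma)$. Theorem 1 and (8) then show that

$$
(x(t),y(t))\to(\eta,\varsigma)\quad\text{as }t\to\infty,\tag{9}
$$

for any bounded nonnegative initial data. So every ultimate bound is $\succeq(\eta,\varsigma)$.

(iii) If the initial data lie in $\mathcal B(0,(\eta,\varsigma))$, then $(x-\eta,y-\varsigma)$ and $(-x,-y)$ are both subsolutions starting below $0$. By Theorem 1 they stay nonpositive, which proves invariance.

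Now let $\mathcal B(0,r)$ contain a nonempty invariant set. Take constant initial data in that set, with $\omega\equiv\overline\omega$ and $d\equiv\overline d$. The solution stays in $\mathcal B(0,r)$, so (9) gives $(\eta,\varsigma)\preceq r$. ∎

*Remark 1:* In [1], the orthotope in (iii) is called the smallest invariant set different from $\{0\}$. It differs from $\{0\}$ exactly when $(\overline\omega,\overline d)\ne0$. "Smallest" must be understood among orthotopes, which is also what the proof in [1] establishes. Minimality among arbitrary sets is false: for $\dot x=-x+\omega$, $y=x$, with $\overline\omega=1$ and $\overline d=0$, the orthotope is the unit square, and its diagonal is invariant.

*Remark 2:* Under (H), problem (1)–(3) has exactly one solution. For uniqueness, apply Theorem 1 to the difference of two solutions, taken in both orders.

For existence, write the first equation as

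$$
x(t)=e^{-at}\psi+\int_0^te^{-a(t-s)}\big[(A+aI)x(s)+By(s-h_1(s))+\omega(s)\big]\,ds .
$$

Together with the second equation, this has the form $z=\Phi(z)$, where $z=(x,y)$ and $\Phi$ preserves order. The matrix $-M_0^{-1}$ is nonnegative and has no zero row. Hence, for large $c$, we have $r:=-cM_0^{-1}\mathbf 1\succeq(\overline\psi,\overline\phi)$ and $c\mathbf 1\succeq(\overline\omega,\overline d)$. Then $\Phi$ maps the set of Borel functions $[0,\infty)\to\mathcal B(0,r)$ into itself. The iterates $\Phi^k(0)$ increase, and their limit is a solution by dominated convergence.

### 3.3 Choice of the constants

The proof of Theorem 2 is complete, but its constants were chosen for brevity. The last sentence of Theorem 1 also justifies other choices, including those of [1].

*Corollary 1:* Assume (H), (2) and (3), and let $(f,g)$ be given by (7).

(a) Estimate (8) holds for every $\alpha>0$ and $(P,Q)\succeq(f,g)$ with $M_\alpha(P,Q)\preceq0$.

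(b) Estimate (6) holds for every $(p,q)\succeq(f,g)$, $\mu\in(0,1)$ and $T^*\ge h_M$ with

$$
Ap+Bq\preceq0,\qquad Cp+Dq\preceq(1-\mu)q,\qquad \xi(T^*)\preceq(1-\mu)p,\tag{10}
$$

where $\xi$ solves $\dot\xi=A\xi+Bq$, $\xi(0)=p$.

*Proof.* Let $(u,v)=(x-\eta,y-\varsigma)$.

(a) Since $Q\succeq0$ and $M_\alpha(P,Q)\preceq0$, the pair $e^{-\alpha t}(P,Q)$ satisfies (4) with the inequalities reversed. So $(u,v)-e^{-\alpha t}(P,Q)$ is a subsolution starting below $0$, and it stays nonpositive.

(b) We have $\dot\xi=e^{At}(Ap+Bq)\preceq0$, so $\xi\preceq p$. Put $\zeta=q$ on $[-h_M,0)$ and $\zeta=(1-\mu)q$ on $[0,\infty)$. By (10) and $\zeta\preceq q$, the pair $(u-\xi,v-\zeta)$ is a subsolution starting below $0$. Hence $u\preceq\xi\preceq p$ and $v\preceq(1-\mu)q$ on $[0,\infty)$, which gives (6) for $k=0$.

Moreover, $\xi(T^*)\preceq(1-\mu)p$ and $T^*\ge h_M$. So $(1-\mu)^{-1}(u,v)(T^*+\cdot)$ is again a subsolution, for the shifted delays, starting below $(p,q)$. Induction on $k$ finishes the proof. ∎

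The conditions (10) follow from inequalities (9), (17) and (47) of [1], on which Algorithm 1 of that paper is built. Thus (b) recovers the bound computed there. For fixed $\alpha$, the conditions in (a) are linear in $(P,Q)$.

## 4 Numerical example

*Example 1:* Take the data used in [1], whose matrices come from [2]:

$$
A=\begin{bmatrix}-2.5&0.3&0\\0.5&-2&0.1\\0.4&0.6&-3\end{bmatrix},\quad
B=\begin{bmatrix}0.2&0.1\\0.5&0.3\\0&0.4\end{bmatrix},
$$

$$
C=\begin{bmatrix}0.3&0.4&0.1\\0.2&0.2&0\end{bmatrix},\quad
D=\begin{bmatrix}0.6&0.3\\0.1&0.2\end{bmatrix},
$$

with $h_M=2$, $\overline\omega=(0.5,0.3,0.1)$, $\overline d=(0.3,0.1)$, $\overline\psi=(2,5,3)$ and $\overline\phi=(15,5)$. Here

$$
\eta\approx(0.7249,\,1.4756,\,0.5780),\qquad \varsigma\approx(3.7739,\,1.1469).
$$

Choose $\alpha=0.06$, $P=(2.01,\,5.1,\,3-\eta_3)$ and $Q=(13,\,3.86)$. Then $(P,Q)\succeq(f,g)$. From $e^{0.12}<1.1275$ and $2.42<P_3<2.43$ we obtain

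$$
M_\alpha(P,Q)\preceq-(0.007,\,0.011,\,1.5,\,0.013,\,0.1).
$$

By Corollary 1(a), estimate (8) holds with these values.

The constants reported in [1] are $p=(2.3951,5.5118,2.4220)$, $q=(14.1659,4.9990)$, $1-\mu=0.9293$ and $T^*=2$. To the printed precision, $P\preceq p$ and $Q\preceq(1-\mu)q$, while $e^{-2\alpha}\approx0.887<0.9293$. In this example, (8) is therefore nowhere larger than the bound of [1], and it decays faster.

## 5 Conclusion

For linear positive CDDEs satisfying (H), with bounded delays and bounded nonnegative disturbances, one inequality for weighted peak values gives the whole state bounding theorem of [1]. Applied to the deviation from $(\eta,\varsigma)$, it gives the transient bound. Applied with both signs under the largest disturbance, it gives minimality. Applied to subsolutions starting below zero, it gives invariance.
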